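# On the Moreau–Rockafellar–Robinson qualification condition beyond Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra proved that a proper lower semicontinuous convex function on a Banach space is continuous at a point of its domain as soon as the exact formula for the conjugate of a sum holds with every other such function finite at that point. They asked what happens in other locally convex spaces. We show that the conclusion holds in every quasi-barrelled space, hence in every normed or metrizable locally convex space, complete or not. Among separable spaces it holds precisely in the Mackey spaces, and it fails in a complete non-separable Mackey space. The corresponding statement for the subdifferential sum formula holds in a quasi-barrelled space if and only if the space is barrelled. The main tool is a compactness theorem which needs no completeness: in the weak\* dual of a separable locally convex space, a bounded convex set is compact if its sum with every bounded closed convex set is closed.

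*2020 Mathematics Subject Classification.* 46N10, 46A08, 46A50, 49N15, 90C46.

*Key words and phrases.* Qualification condition, Fenchel duality, exact infimal convolution, quasi-barrelled space, Mackey topology.

## 1. Introduction and notation

In what follows $X$ is a real Hausdorff locally convex space, $X^*$ is its topological dual and $X^\#$ is its algebraic dual. The value of $\ell\in X^\#$ at $x\in X$ is written $\langle x,\ell\rangle$. Both duals carry the weak\* topology, that is, the topology of pointwise convergence on $X$. Unless stated otherwise, the words *closed*, *bounded* and *compact* refer to this topology when applied to sets of linear forms. For $C\subset X^*$ we denote by $\widehat C$ its closure in $X^\#$, which is compact when $C$ is bounded. The support function of $C$ is $\sigma_C(x)=\sup_{y\in C}\langle x,y\rangle$, and $C|_M$ is the set of restrictions of elements of $C$ to a subspace $M$. The algebraic interior of a set $A$ is $\operatorname{core}A$, and $\iota_A$ is the function equal to $0$ on $A$ and to $+\infty$ elsewhere.

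Let $\Gamma_0(X)$ be the class of proper lower semicontinuous convex functions from $X$ to $\mathbb R\cup\{+\infty\}$. For $\Phi\in\Gamma_0(X)$ we put $\operatorname{Dom}\Phi=\{x:\Phi(x)<+\infty\}$ and
$$\Phi^*(y)=\sup_{x\in X}\big(\langle x,y\rangle-\Phi(x)\big),\qquad \partial\Phi(x)=\{y\in X^*:\Phi(x)+\Phi^*(y)=\langle x,y\rangle\}.$$
The same expressions, with $y$ ranging over $X^\#$, define the algebraic conjugate $\Phi^\#$ and the algebraic subdifferential $\partial^\#\Phi$. Sublevel sets are written $[\Phi^*\le r]$.

We are concerned with two rules for a pair $\Phi,\Psi\in\Gamma_0(X)$ whose domains meet. The first says that $(\Phi+\Psi)^*$ is the infimal convolution of $\Phi^*$ and $\Psi^*$, and that this convolution is exact:
$$(\Phi+\Psi)^*(x^*)=\min_{y\in X^*}\big(\Phi^*(y)+\Psi^*(x^*-y)\big)\qquad\forall x^*\in X^*.\tag{1}$$
The second, which follows from the first, is
$$\partial(\Phi+\Psi)(x)=\partial\Phi(x)+\partial\Psi(x)\qquad\forall x\in X.\tag{2}$$
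The inequality $\le$ in (1) and the inclusion $\supset$ in (2) are automatic.

By the Moreau–Rockafellar theorem ([13], [16]; see [19, Theorem 2.8.7]), both rules hold if $\Phi$ is finite and continuous at a point of $\operatorname{Dom}\Psi$. This is the Moreau–Rockafellar–Robinson qualification condition. In Banach spaces it can be replaced by conditions on the two domains alone, due to Rockafellar [16], Robinson [15], and Attouch and Brézis [1]. Such conditions do not suffice in incomplete normed spaces; Wachsmuth [18] gives a simple example. For a given pair, (1) amounts to the closedness of the sum of the epigraphs of the conjugates (see [3], [4]).

Ernst and Théra [6] proposed to fix one function and let the other vary. Given $\Phi\in\Gamma_0(X)$ and $\bar x\in\operatorname{Dom}\Phi$, consider the following statements:

- **(i)** $\Phi$ is continuous at $\bar x$;
- **(ii)** formula (1) holds for every $\Psi\in\Gamma_0(X)$ finite at $\bar x$;
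- **(iii)** formula (2) holds for every $\Psi\in\Gamma_0(X)$ finite at $\bar x$.

One always has (i) ⇒ (ii) ⇒ (iii), and [6, Theorem 2] states that the three are equivalent when $X$ is a Banach space. That paper ends with two questions. Does (ii) imply (i) in a general locally convex space? In particular, does the $\ell^1$-norm satisfy (ii) on the space of finitely supported sequences equipped with the $\ell^2$-norm?

We answer both questions. Recall that $X$ is *barrelled* if the bounded subsets of $X^*$ are equicontinuous. It is *quasi-barrelled* if the subsets of $X^*$ which are uniformly bounded on each bounded subset of $X$ are equicontinuous. It is a *Mackey space* if the compact absolutely convex subsets of $X^*$ are equicontinuous. Barrelled spaces and bornological spaces, in particular all metrizable ones, are quasi-barrelled, and quasi-barrelled spaces are Mackey spaces [12].

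Our main result, Theorem 3, shows that **(i) and (ii) are equivalent in every quasi-barrelled space and in every separable Mackey space**. It also covers duals of Banach spaces with their Mackey topology. In all these cases it is enough to test (1) on functions $\Psi$ whose domain lies in a separable subspace.

Some assumption on $X$ is needed. Statement (ii) depends only on the dual pair $(X,X^*)$, so the equivalence can hold for all $\Phi$ only in a Mackey space. Theorem 5 shows that this is not the only obstruction: there is a complete Mackey space on which a nowhere continuous norm satisfies (ii).

Statement (iii) behaves differently. In the spaces covered by Theorem 3, it holds exactly when $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$ and every algebraic subgradient of $\Phi$ is continuous. As a consequence, in a quasi-barrelled space, (iii) implies (i) for all $\Phi$ if and only if the space is barrelled (Theorem 4). Theorems 3 and 4 are derived from Theorem 2, which determines, in an arbitrary locally convex space, the functions that pass all the separable tests.

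In a barrelled space, tests supported on a half-line already force continuity (Lemma 3). The difficulty lies in the other spaces, where a finite lower semicontinuous convex function may be discontinuous, and where the theorem on non-supporting functionals used in [6] can fail [6, Example 1]. We replace that theorem by a compactness criterion, Theorem 1.

This criterion is related to the characterizations of weak compactness by separation properties studied by Klee [11], James [9], [10], and Gau and Wong [7]. The last two authors prove, for instance, that a normed space is reflexive if its unit ball can be separated from every disjoint closed convex set. James-type criteria for the weak compactness of sublevel sets are known in complete spaces [14], but James's theorem fails without completeness (see [17]). Theorem 1 assumes neither completeness nor interior points, and its proof uses the Bishop–Phelps theorem [2] in an auxiliary Banach space.

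## 2. Convex sets with closed sums in dual spaces

Call a set $C\subset X^*$ *separably compact* if $C|_M$ is a weak\*-compact subset of $M^*$ for every closed separable subspace $M$ of $X$. When $X$ is separable, this just means that $C$ is compact. We first restate the notion as an interpolation property.

**Lemma 1.** *Let $C\subset X^*$.*

*(a) If $\ell\in X^\#$ agrees on each countable subset of $X$ with some element of $C$, then it agrees on each closed separable subspace of $X$ with some element of $C$.*

*(b) The set $C$ is separably compact if and only if it is bounded and every $\ell\in\widehat C$ agrees on each countable subset of $X$ with some element of $C$.*

*Proof of Lemma 1:* (a) Let $S$ be a countable dense subset of a closed subspace $M$, and let $y\in C$ agree with $\ell$ on $S$. Given $x\in M$, choose $y'\in C$ which agrees with $\ell$ on $S\cup\{x\}$. By continuity $y=y'$ on $M$, so $\langle x,y\rangle=\langle x,\ell\rangle$.

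(b) Let $C$ be separably compact. One-dimensional subspaces show that it is bounded. If $\ell\in\widehat C$ and $M$ is the closed span of a countable set, then $\ell|_M$ lies in the closure of the compact set $C|_M$ in $M^\#$, hence in $C|_M$. Conversely, under the stated condition, (a) gives $C|_M=\widehat C|_M$, which is a continuous image of a compact set. □

We say that $X$ has **property (P)** if every closed convex separably compact subset of $X^*$ is equicontinuous.

**Lemma 2.** *The space $X$ has property (P) in each of the following cases:*

*(a) $X$ is quasi-barrelled;*

*(b) $X$ is a Mackey space, and every linear form which is continuous on each closed separable subspace is continuous on $X$;*

*(c) $X$ is a Mackey space, and $X^*$ is quasi-complete for the Mackey topology $\tau(X^*,X)$.*

Case (b) contains all separable Mackey spaces. Case (c) contains the dual $Z^*$ of any Banach space $Z$, with the topology $\tau(Z^*,Z)$.

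*Proof of Lemma 2:* If $K$ is a compact convex set of linear forms, then $\operatorname{co}(K\cup -K)$ is compact and absolutely convex. Thus compact convex subsets of a topological dual are equicontinuous for the Mackey topology. Let $C\subset X^*$ be closed, convex and separably compact.

(a) Let $(b_n)$ be a bounded sequence in $X$ and let $M$ be its closed span. The set $C|_M$ is equicontinuous for $\tau(M,M^*)$, and $(b_n)$ is bounded for this topology by Mackey's theorem. So $C$ is uniformly bounded on every bounded sequence, and therefore on every bounded subset of $X$. Hence $C$ is equicontinuous.

(b) By Lemma 1, each $\ell\in\widehat C$ is continuous on all closed separable subspaces. Therefore $\widehat C\subset X^*$, and $C=\widehat C$ is compact, hence equicontinuous.

(c) We use Grothendieck's double limit criterion ([8]; [12, §24.6]). Under the assumption on $X^*$, it says that a bounded set $C\subset X^*$ is relatively compact provided that
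$$\lim_m\lim_n\langle x_m,y_n\rangle=\lim_n\lim_m\langle x_m,y_n\rangle$$
whenever $(y_n)\subset C$, the sequence $(x_m)$ lies in a weakly compact absolutely convex subset of $X$, and both iterated limits exist.

Given such sequences, let $M$ be the closed span of $(x_m)$. Then $(x_m)$ has a weak cluster point $x\in M$, and $(y_n|_M)$ has a cluster point $y\in C|_M$. Both iterated limits equal $\langle x,y\rangle$. So $C$ is compact, hence equicontinuous. □

The next theorem is our source of separably compact sets. Its proof moves a sequence slightly outside a convex set and takes its closed convex hull, in the spirit of the classical constructions of non-separable pairs of convex sets (compare [9], [11]).

**Theorem 1.** *Let $X$ be a locally convex space and let $C\subset X^*$ be non-empty, bounded and convex. Suppose that $C+D$ is closed in $X^*$ for every bounded closed convex set $D\subset X^*$. Then $C-C$ is separably compact. If $X$ is separable, then $C$ is compact.*

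*Proof of Theorem 1:* Put $B=C-C$. If $D$ is bounded, closed and convex, then so is $C+D$. Hence $B-D=C-(C+D)$ is closed in $X^*$. If $\widehat B$ meets $\widehat D$, then $0$ lies in the closure of $B-D$. Thus, for all such $D$,
$$\widehat B\cap\widehat D\neq\emptyset\ \Longrightarrow\ B\cap D\neq\emptyset.\tag{3}$$

Fix a countable set $S\subset X$ and let $X_0$ be its linear span. The function $p=\sigma_B$ is a seminorm. Let $E$ be the Banach space obtained by completing the quotient of $(X_0,p)$ by the kernel of $p|_{X_0}$. We identify $E^*$ with the space of linear forms on $X_0$ dominated by a multiple of $p$. Its unit ball is
$$Q=\{z\in X_0^\#:\ |z|\le p\text{ on }X_0\}.$$
On norm-bounded subsets of $E^*$, the topology $\sigma(E^*,E)$ coincides with pointwise convergence on $X_0$, and also with pointwise convergence on $S$. In particular $Q$ is compact and metrizable.

By the bipolar theorem, the absolutely convex set $P=B|_{X_0}$ is weak\*-dense in $Q$. We shall prove that $P=Q$. We may assume $E\ne\{0\}$.

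*Claim. Let $z\in Q$ be the weak\* limit of a sequence $(z_n)\subset P$. Suppose that some $\xi\in E^{**}$ satisfies*
$$\|\xi\|=\xi(z)=1,\qquad \xi(z_n)\to1.$$
*Then $z\in P$.*

After dropping finitely many terms we have $\xi(z_n)>0$ for all $n$. Set
$$t_n=\frac{1+1/n}{\xi(z_n)},\qquad w_n=t_nz_n .$$
Then $t_n\to1$, the sequence $(w_n)$ is norm-bounded and converges weak\* to $z$, and $\xi(w_n)=1+1/n$. Consider
$$K=\Big\{z+\sum_{n\ge1}\lambda_n(w_n-z):\ \lambda_n\ge0,\ \sum_{n\ge1}\lambda_n\le1\Big\},$$
where the series converge in the norm of $E^*$.

The admissible sequences $(\lambda_n)$ form a compact subset of $[0,1]^{\mathbb N}$. For each $x\in X_0$ we have $\langle x,w_n-z\rangle\to0$, so the series $\sum_n\lambda_n\langle x,w_n-z\rangle$ converges uniformly in $(\lambda_n)$ and depends continuously on it. Hence $K$ is a weak\*-compact convex set containing every $w_n$. Moreover,
$$\xi\Big(z+\sum_n\lambda_n(w_n-z)\Big)=1+\sum_n\frac{\lambda_n}{n},$$
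while $\xi\le1$ on $Q$. It follows that
$$K\cap Q=\{z\}.\tag{4}$$

Choose $y_n\in B$ with $y_n|_{X_0}=z_n$, and let $D$ be the closed convex hull of $\{t_ny_n:n\ge1\}$ in $X^*$. This set is bounded, and $D|_{X_0}\subset K$. The sequence $(y_n)$ has a cluster point in the compact set $\widehat B$. Since $t_n\to1$, this point is also a cluster point of $(t_ny_n)$, so it belongs to $\widehat D$. By (3) there is $y\in B\cap D$, and (4) gives $y|_{X_0}=z$. The Claim is proved.

We apply the Claim twice. Suppose first that $\|z\|=1$ and that $z$ attains its norm at a unit vector $e\in E$. By density and metrizability, $z$ is the weak\* limit of a sequence in $P$. The Claim, with $\xi=e$, gives $z\in P$.

Now let $z$ be any unit vector of $E^*$. The Bishop–Phelps theorem [2] states that the norm-attaining functionals on a Banach space are norm-dense in its dual. So $z$ is the norm limit of norm-attaining unit vectors $z_n$, and these belong to $P$ by the first case. Choose $\xi\in E^{**}$ with $\|\xi\|=\xi(z)=1$. Then $\xi(z_n)\to1$, and the Claim again gives $z\in P$.

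Thus the convex set $P$ contains the unit sphere of $E^*$, and $P=Q$. For $\ell\in\widehat B$ we have $\ell|_{X_0}\in Q$, so $\ell$ agrees on $S$ with an element of $B$. By Lemma 1, $B$ is separably compact.

If $X$ is separable, then $B$ is compact. The set $C$ is closed (take $D=\{0\}$) and lies in a translate of $B$, so it is compact. □

The last assertion of Theorem 1 is false without separability. The example is a $\Sigma$-product, and the closing-off argument below is a standard device for these spaces (see Corson [5]).

**Example 1.** Let $I$ be an uncountable set. Let $X=\mathbb R^{(I)}$ be the space of finitely supported families, and let $Y\subset\mathbb R^I$ be the space of countably supported families. Give $X$ the Mackey topology $\tau(X,Y)$. Then $X^*=Y$ and $X^\#=\mathbb R^I$, both with the product topology. For $J\subset I$, let $\pi_J$ be the map which replaces the coordinates outside $J$ by zero.

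Let $A_1,A_2$ be closed subsets of $Y\times\mathbb R$, with closures $\widehat A_1,\widehat A_2$ in $\mathbb R^I\times\mathbb R$. We claim that every countable $J_0\subset I$ is contained in a countable $J\subset I$ such that
$$(\ell,t)\in\widehat A_k\ \Longrightarrow\ (\pi_J\ell,t)\in A_k\qquad(k=1,2).\tag{5}$$

For each finite $F\subset I$, the image of $A_k$ under $(y,t)\mapsto(\pi_Fy,t)$ lies in a finite-dimensional space. Choose a countable set $A_{k,F}\subset A_k$ whose image is dense in that of $A_k$. Let $N(F)$ be the union of the supports of all $y$ such that $(y,t)\in A_{1,F}\cup A_{2,F}$ for some $t$. This is a countable set. Define
$$J_{n+1}=J_n\cup\bigcup\{N(F):F\subset J_n\text{ finite}\},\qquad J=\bigcup_nJ_n.$$
Then $J$ is countable, and $N(F)\subset J$ for all finite $F\subset J$.

Let $(\ell,t)\in\widehat A_k$, let $G\subset I$ be finite and let $\varepsilon>0$. Some $(y,s)\in A_{k,G\cap J}$ satisfies $|s-t|<\varepsilon$ and $|y_i-\ell_i|<\varepsilon$ for $i\in G\cap J$. Both $y$ and $\pi_J\ell$ vanish on $G\setminus J$. So $(\pi_J\ell,t)$ lies in the closure of $A_k$ in $Y\times\mathbb R$, which proves (5).

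Now let $C=Y\cap[-1,1]^I$. This set is bounded, closed and convex. It is not compact, since $\widehat C=[-1,1]^I\neq C$. Let $D\subset Y$ be closed, and let $x^*\in Y$ lie in the closure of $C+D$. As $\widehat C$ is compact, $\widehat C+\widehat D$ is closed, so $x^*=\ell_1+\ell_2$ with $\ell_1\in\widehat C$ and $\ell_2\in\widehat D$. Apply (5) to $C\times\{0\}$ and $D\times\{0\}$, with $J_0$ the support of $x^*$. We obtain $x^*=\pi_J\ell_1+\pi_J\ell_2\in C+D$. Hence $C+D$ is closed.

## 3. Testing the sum formulas on separable subspaces

In this section $X$ is an arbitrary locally convex space. Call $\Psi\in\Gamma_0(X)$ *separably supported* if its domain lies in a closed separable subspace. We consider two weaker forms of (ii) and (iii):

- **(ii′)** formula (1) holds for every separably supported $\Psi\in\Gamma_0(X)$ finite at $\bar x$;
- **(iii′)** formula (2) holds for every separably supported $\Psi\in\Gamma_0(X)$ finite at $\bar x$.

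Each of (i), (ii), (iii) and (ii′) implies (iii′). All these statements are invariant under translations of $X$, so in the proofs we may take $\bar x=0$.

We record three standard facts about a function $\Phi\in\Gamma_0(X)$.

First, extend $\Phi^*$ by $+\infty$ to $X^\#$. In the duality between $X^\#$ and $X$, this convex function has conjugate $\Phi$ and biconjugate $\Phi^\#$. By the Fenchel–Moreau theorem,
$$\operatorname{epi}\Phi^\#\text{ is the closure of }\operatorname{epi}\Phi^*\text{ in }X^\#\times\mathbb R.\tag{6}$$
In particular, if $\Phi^\#(\ell)<r$, then $\ell$ lies in the closure of $[\Phi^*\le r]$ in $X^\#$.

Second, if $0\in\operatorname{core}\operatorname{Dom}\Phi$, then the sets $[\Phi^*\le r]$ are bounded. Indeed, given $h\in X$, choose $t>0$ with $\Phi(\pm th)<+\infty$. On $[\Phi^*\le r]$ we have $\pm t\langle h,y\rangle\le r+\Phi(\pm th)$.

Third, at a point of $\operatorname{core}\operatorname{Dom}\Phi$ the function $\Phi$ is continuous for the finest locally convex topology of $X$, whose dual is $X^\#$. If $\Psi\in\Gamma_0(X)$ is finite at such a point, the Moreau–Rockafellar theorem for this topology gives
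$$(\Phi+\Psi)^*(x^*)=\min_{\ell\in X^\#}\big(\Phi^\#(\ell)+\Psi^\#(x^*-\ell)\big)\qquad\forall x^*\in X^*,\tag{7}$$
$$\partial^\#(\Phi+\Psi)(x)=\partial^\#\Phi(x)+\partial^\#\Psi(x)\qquad\forall x\in X.\tag{8}$$

The following lemma uses a one-dimensional variant of the square-root test function of [6].

**Lemma 3.** *Statement (iii′) implies that $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$. If $X$ is barrelled, it implies (i).*

*Proof of Lemma 3:* Take $\bar x=0$ and suppose that $0\notin\operatorname{core}\operatorname{Dom}\Phi$. By convexity there is $h\neq0$ with $\Phi(th)=+\infty$ for all $t>0$. Put $\Psi(th)=-\sqrt t$ for $t\ge0$, and $\Psi=+\infty$ off this half-line. Then $\Psi\in\Gamma_0(X)$ is separably supported and $\partial\Psi(0)=\emptyset$. But $\operatorname{Dom}(\Phi+\Psi)=\{0\}$, so $\partial(\Phi+\Psi)(0)=X^*$. This contradicts (2).

Consequently the closed convex set $V=\{x:\Phi(x)\le\Phi(0)+1\}$ is absorbing, and $V\cap(-V)$ is a barrel. In a barrelled space $\Phi$ is therefore bounded above near $0$, and hence continuous at $0$. □

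In the next statement, affine minorants are not assumed to be continuous. We say that an affine minorant $a$ of $\Phi$ *can be interpolated* if, for every closed separable subspace $M$, some continuous affine minorant of $\Phi$ on $X$ agrees with $a$ on $M$. We call $a$ *supporting* if $a(x_0)=\Phi(x_0)$ for some $x_0\in X$.

**Theorem 2.** *Let $X$ be a locally convex space, $\Phi\in\Gamma_0(X)$ and $\bar x\in\operatorname{Dom}\Phi$.*

*(A) Statement (ii′) holds if and only if $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$ and every affine minorant of $\Phi$ can be interpolated. In this case all sublevel sets of $\Phi^*-\langle\bar x,\cdot\rangle$ are separably compact.*

*(B) Statement (iii′) holds if and only if $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$ and every supporting affine minorant of $\Phi$ can be interpolated.*

*Proof of Theorem 2:* The interpolation property is also invariant under translations, since one vector can always be added to $M$. So we take $\bar x=0$. By Lemma 3 we may assume throughout that $0\in\operatorname{core}\operatorname{Dom}\Phi$. The sublevel sets of $\Phi^*$ are then bounded.

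*Necessity in (A).* Assume (ii′). Let $C=[\Phi^*\le r]$ be non-empty, and let $M$ be a closed separable subspace. We check that $C|_M$ satisfies the hypothesis of Theorem 1 in $M^*$.

Let $D\subset M^*$ be non-empty, bounded, closed and convex. Put $\Psi=\sigma_D$ on $M$ and $\Psi=+\infty$ off $M$. Then $\Psi\in\Gamma_0(X)$ is separably supported, $\Psi(0)=0$, and
$$\Psi^*(y)=\iota_D(y|_M)\qquad\forall y\in X^*.$$
Every element of $C|_M+D$ is dominated on $M$ by $\Phi+\Psi+r$. The same is therefore true of any $m^*\in M^*$ in the closure of this set. Extend $m^*$ to some $x^*\in X^*$ by the Hahn–Banach theorem. Then $(\Phi+\Psi)^*(x^*)\le r$, and (1) provides $y\in X^*$ with
$$\Phi^*(y)+\iota_D(m^*-y|_M)\le r.$$
This means that $m^*\in C|_M+D$. So $C|_M+D$ is closed. Theorem 1, applied to the separable space $M$, shows that $C|_M$ is compact. Hence all sublevel sets of $\Phi^*$ are separably compact.

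Now let $a=\langle\cdot,\ell\rangle-r$ be an affine minorant of $\Phi$, so that $\Phi^\#(\ell)\le r$. By (6), $\ell$ lies in the closure of $[\Phi^*\le r+1]$. By Lemma 1, it agrees on $M$ with some $x^*\in X^*$. Then $(\Phi+\iota_M)^*(x^*)\le r$. Formula (1), with $\Psi=\iota_M$, gives $y\in X^*$ such that $\Phi^*(y)\le r$ and $y=x^*$ on $M$. The function $\langle\cdot,y\rangle-r$ is the required continuous minorant.

*Sufficiency in (A).* Let $\Psi\in\Gamma_0(X)$ be finite at $0$, with domain in a closed separable subspace $M$. Let $x^*\in X^*$. If $(\Phi+\Psi)^*(x^*)=+\infty$ there is nothing to prove. Otherwise let $\ell$ attain the minimum in (7). Interpolating the minorant $\langle\cdot,\ell\rangle-\Phi^\#(\ell)$ on $M$, we obtain $y\in X^*$ with $y=\ell$ on $M$ and $\Phi^*(y)\le\Phi^\#(\ell)$. Since $\operatorname{Dom}\Psi\subset M$, we have $\Psi^*(x^*-y)=\Psi^\#(x^*-\ell)$. Thus
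$$\Phi^*(y)+\Psi^*(x^*-y)\le(\Phi+\Psi)^*(x^*),$$
and (1) follows.

*Necessity in (B).* Assume (iii′). A supporting affine minorant has the form
$$a=\Phi(x_0)+\langle\cdot-x_0,\ell\rangle,\qquad \ell\in\partial^\#\Phi(x_0).$$
By (6), $\ell$ is the limit of a net $(y_\alpha)$ in the bounded set $C=[\Phi^*\le\Phi^\#(\ell)+1]$. Put $p(x)=\sup_{y\in C}|\langle x,y\rangle|$.

Given a sequence $(u_m)$ in $X$, choose $\varepsilon_m>0$ with $\varepsilon_mp(u_m)\to0$. Let
$$A=\{0,x_0\}\cup\{x_0\pm\varepsilon_mu_m:m\ge1\},$$
and let $K$ be the closed convex hull of $A$ in $X$. Since
$$|\langle\varepsilon_mu_m,y_\alpha-\ell\rangle|\le2\varepsilon_mp(u_m)\qquad\text{for all }\alpha\text{ and }m,$$
the net $(y_\alpha)$ converges uniformly on $A$. The forms $y_\alpha-y_\beta$ are continuous, so
$$\sup_K|y_\alpha-y_\beta|=\sup_A|y_\alpha-y_\beta|.$$
Hence the net is uniformly Cauchy on $K$, and it converges uniformly on $K$ to its pointwise limit $\ell$. In particular, the restriction of $\ell$ to $K$ is continuous.

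It follows that $\Psi=-a+\iota_K$ belongs to $\Gamma_0(X)$. It is separably supported and finite at $0$. The function $\Phi+\Psi$ is non-negative and vanishes at $x_0$, so $0\in\partial(\Phi+\Psi)(x_0)$. By (2), there is $y\in\partial\Phi(x_0)$ with $-y\in\partial\Psi(x_0)$. The last relation reads
$$\langle x-x_0,y-\ell\rangle\ge0\qquad\forall x\in K.$$
Taking $x=x_0\pm\varepsilon_mu_m$, we get $\langle u_m,y\rangle=\langle u_m,\ell\rangle$ for all $m$.

So $\ell$ agrees on each countable set with an element of $\partial\Phi(x_0)$. By Lemma 1(a), on any closed separable subspace $M$ containing $x_0$ it agrees with some $y\in\partial\Phi(x_0)$. The continuous minorant $\Phi(x_0)+\langle\cdot-x_0,y\rangle$ then agrees with $a$ on $M$.

*Sufficiency in (B).* Let $\Psi\in\Gamma_0(X)$ be finite at $0$, with domain in a closed separable subspace $M$. Let $x^*\in\partial(\Phi+\Psi)(x_0)$; note that $x_0\in M$. By (8), there is $\ell\in\partial^\#\Phi(x_0)$ with $x^*-\ell\in\partial^\#\Psi(x_0)$. Interpolation on $M$ gives $y\in\partial\Phi(x_0)$ with $y=\ell$ on $M$. Then $x^*-y\in\partial\Psi(x_0)$, which proves (2). □

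## 4. The main result

We can now extend the necessity theorem of [6].

**Theorem 3.** *Let $X$ be a quasi-barrelled space, a separable Mackey space or, more generally, any locally convex space with property (P). Let $\Phi\in\Gamma_0(X)$ be finite at $\bar x$. The following statements are equivalent:*

- *(i) $\Phi$ is continuous at $\bar x$;*
- *(ii) formula (1) holds for every $\Psi\in\Gamma_0(X)$ finite at $\bar x$;*
- *(ii′) formula (1) holds for every separably supported $\Psi\in\Gamma_0(X)$ finite at $\bar x$.*

*Conversely, a locally convex space in which (ii′) implies (i) for all $\Phi$ and $\bar x$ has property (P), and one in which (ii) implies (i) for all $\Phi$ and $\bar x$ is a Mackey space.*

In particular, in a separable space, (i) and (ii) are equivalent for all $\Phi$ and $\bar x$ if and only if the space is a Mackey space.

*Proof of Theorem 3:* The two named classes have property (P) by Lemma 2. The implication (i) ⇒ (ii) is the Moreau–Rockafellar theorem, and (ii) ⇒ (ii′) is trivial.

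(ii′) ⇒ (i). Take $\bar x=0$. Pick $y_0\in\operatorname{Dom}\Phi^*$ and put $C=[\Phi^*\le\Phi^*(y_0)+1]$. By Theorem 2(A) and property (P), the set $C$ is equicontinuous. So
$$U=\{x\in X:\langle x,y-y_0\rangle\le1\ \ \forall y\in C\}$$
is a neighborhood of $0$. Let $y\in\operatorname{Dom}\Phi^*$ and $s=\max\{1,\Phi^*(y)-\Phi^*(y_0)\}$. By convexity $y_0+(y-y_0)/s\in C$, so $\langle x,y-y_0\rangle\le s$ for $x\in U$. Since $\Phi^*\ge-\Phi(0)$, we obtain, for $x\in U$,
$$\langle x,y\rangle-\Phi^*(y)\le\langle x,y_0\rangle+\max\{1-\Phi^*(y),-\Phi^*(y_0)\}\le\langle x,y_0\rangle+1+\Phi(0).$$
Taking the supremum over $y$ gives $\Phi\le\langle\cdot,y_0\rangle+1+\Phi(0)$ on $U$. Thus $\Phi$ is bounded above near $0$, and is continuous at $0$.

We turn to the converse assertions. Let $C\subset X^*$ be non-empty, closed, convex and separably compact, and let $\Phi=\sigma_C$. This function is finite everywhere. Its affine minorants are the functions $\langle\cdot,\ell\rangle-r$ with $\ell\in\widehat C$ and $r\ge0$. By Lemma 1 they can all be interpolated, so $\Phi$ satisfies (ii′) at $0$ by Theorem 2(A). If (ii′) implies (i), then $\sigma_C$ is continuous at $0$, which means that $C$ is equicontinuous.

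Finally, let $C\subset X^*$ be non-empty, compact and absolutely convex. Then $\sigma_C$ is continuous for $\tau(X,X^*)$. Passing to this topology changes neither $X^*$ nor $\Gamma_0(X)$, so $\sigma_C$ satisfies (ii) at $0$. If (ii) implies (i), then $C$ is equicontinuous. □

For the subdifferential sum formula the answer is different.

**Theorem 4.** *Let $X$ have property (P), and let $\Phi\in\Gamma_0(X)$ be finite at $\bar x$. Then (iii) and (iii′) are both equivalent to*

- *(iv) $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$, and $\partial^\#\Phi(x)\subset X^*$ for every $x\in X$.*

*If $X$ is quasi-barrelled, then (iii) implies (i) for all $\Phi$ and $\bar x$ if and only if $X$ is barrelled.*

*Proof of Theorem 4:* The implication (iv) ⇒ (iii) follows from (8): if $x^*\in X^*$ is the sum of an algebraic subgradient of $\Phi$ and one of $\Psi$, and the first is continuous, then so is the second. The implication (iii) ⇒ (iii′) is trivial.

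Assume (iii′), with $\bar x=0$. By Lemma 3, $0\in\operatorname{core}\operatorname{Dom}\Phi$. Let $\ell\in\partial^\#\Phi(x_0)$ and put
$$L=\{\ell'\in\partial^\#\Phi(x_0):\langle x_0,\ell'\rangle=\langle x_0,\ell\rangle\},\qquad F=L\cap X^*.$$
The set $L$ is closed in $X^\#$. The set $F$ is closed in $X^*$ and convex. It is bounded because it lies in $[\Phi^*\le\Phi^\#(\ell)]$. By Theorem 2(B), every element of $L$ agrees with some element of $F$ on any given closed separable subspace containing $x_0$. Hence $\widehat F=L$, and $F$ is separably compact by Lemma 1. By (P) it is equicontinuous, so $\ell\in\widehat F\subset X^*$. This proves (iv).

If $X$ is barrelled, then (iii) implies (i) by Lemma 3. Suppose that $X$ is quasi-barrelled but not barrelled. Some bounded subset of $X^*$ is not equicontinuous, and so it fails to be uniformly bounded on some bounded subset of $X$. We can therefore find bounded sequences $(b_n)\subset X$ and $(z_n)\subset X^*$ with $\langle b_n,z_n\rangle\ge n^3$. The sequence $y_n=z_n/n$ converges pointwise to $0$. Put
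$$\Phi(x)=\max\Big\{1,\ \sup_n\langle x,y_n\rangle\Big\}.$$
This function is finite everywhere and belongs to $\Gamma_0(X)$. It is not continuous at $0$, since $b_n/n\to0$ and $\Phi(b_n/n)\ge n$.

Let $\ell\in\partial^\#\Phi(x_0)$, and choose $N$ such that $\langle x_0,y_n\rangle\le1/2$ for $n>N$. If $h$ lies in the kernels of $y_1,\dots,y_N$, then
$$\Phi(x_0+th)=\Phi(x_0)\qquad\text{whenever}\qquad |t|\sup_n|\langle h,y_n\rangle|\le1/2,$$
so $\langle h,\ell\rangle=0$. Hence $\ell$ is a linear combination of $y_1,\dots,y_N$, and it is continuous. Thus $\Phi$ satisfies (iv) and (iii) at $\bar x=0$, but not (i). □

By Theorems 3 and 4, every non-barrelled normed space carries a finite lower semicontinuous convex function which satisfies (2) with every $\Psi\in\Gamma_0(X)$, but fails (1) with some such $\Psi$.

The next result answers the general question of [6] in the negative, even for complete spaces with their Mackey topology.

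**Theorem 5.** *The space $X$ of Example 1 is a complete Mackey space. In this space, a function $\Phi\in\Gamma_0(X)$ finite at $\bar x$ satisfies (ii) if and only if $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$. In particular, the norm $\|x\|_1=\sum_i|x_i|$ belongs to $\Gamma_0(X)$ and satisfies (1) with every $\Psi\in\Gamma_0(X)$, although it is nowhere continuous.*

*Proof of Theorem 5:* The space is a Mackey space by definition. A Cauchy net in $X$ converges to a linear form $\theta$ on $Y$, uniformly on each compact absolutely convex subset of $Y$. For $y\in Y$, the box $\{z:|z_i|\le|y_i|\ \forall i\in I\}$ is such a set, so $\theta$ is continuous on it. Denoting the unit vectors by $e_i$, we get
$$\theta(y)=\lim_F\theta(\pi_Fy)=\lim_F\sum_{i\in F}y_i\theta(e_i),$$
where $F$ runs through the finite subsets of $I$. If infinitely many $\theta(e_i)$ were non-zero, we could take $y_i=1/\theta(e_i)$ on a countably infinite set of such indices and $y_i=0$ elsewhere, and the limit would be infinite. Therefore $\theta$ is given by an element of $X$, and $X$ is complete.

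The condition $\bar x\in\operatorname{core}\operatorname{Dom}\Phi$ is necessary for (ii) by Lemma 3. Assume that it holds. Let $\Psi\in\Gamma_0(X)$ be finite at $\bar x$, and let $x^*\in Y$ satisfy $(\Phi+\Psi)^*(x^*)<+\infty$. Let $\ell\in\mathbb R^I$ attain the minimum in (7). Apply (5) to $A_1=\operatorname{epi}\Phi^*$ and $A_2=\operatorname{epi}\Psi^*$, with $J_0$ the support of $x^*$, and put $y=\pi_J\ell\in Y$. Since $x^*-y=\pi_J(x^*-\ell)$, relations (5) and (6) give
$$\Phi^*(y)\le\Phi^\#(\ell),\qquad\Psi^*(x^*-y)\le\Psi^\#(x^*-\ell).$$
Adding these inequalities proves (1).

The norm $\|\cdot\|_1$ is the support function of the set $C$ of Example 1, so it belongs to $\Gamma_0(X)$. If it were continuous at one point, it would be continuous everywhere. The linear form $x\mapsto\sum_ix_i$, which it dominates, would then be continuous. This is impossible, because the constant family $1$ does not belong to $Y$. □

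We end with three remarks.

**Remark 1.** Let $X$ be the space of finitely supported sequences with the $\ell^2$-norm, and let $\Phi=\|\cdot\|_1$. Theorem 3 shows that $\Phi$ does not satisfy (ii) at $0$, which answers the second question of [6]. It does not satisfy (iii) either, and the proof of Theorem 2(B) suggests an explicit witness. Let
$$K=\{x\in X:|x_n|\le2^{-n}\ \forall n\},\qquad\Psi(x)=-\sum_nx_n+\iota_K(x).$$
The series converges uniformly on the closed set $K$, so $\Psi\in\Gamma_0(X)$. The function $\Phi+\Psi$ attains its minimum at $0$. A subgradient of $\Psi$ at $0$ would have all its coordinates equal to $-1$, and so cannot belong to $X^*=\ell^2$. Thus (2) fails at $0$.

**Remark 2.** The attainment of the minimum in (1) cannot be omitted from Theorem 3, even for finite functions on normed spaces. Let $X$ be $\ell^1$ with the $\ell^2$-norm, and let $\Phi=\frac12\|\cdot\|_1^2$, a discontinuous element of $\Gamma_0(X)$. Then $\Phi^*=\frac12\|\cdot\|_\infty^2$ on $X^*=\ell^2$. For any $\Psi\in\Gamma_0(X)$, the infimal convolution of $\Phi^*$ and $\Psi^*$ is finite, convex and continuous for $\|\cdot\|_\infty$. The dual of $(\ell^2,\|\cdot\|_\infty)$ is $\ell^1$, so this convolution is weak\* lower semicontinuous. Its conjugate is $\Phi+\Psi$, so it equals $(\Phi+\Psi)^*$.

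**Remark 3.** Without property (P), statement (ii′) need not imply (ii), or even (iii). Let $X$ and $C$ be as in Example 1, and let $Z$ be $\mathbb R^{(I)}$ with its finest locally convex topology. On $X\times Z$, the function $\Phi(x,z)=\|x\|_1$ is the support function of $C\times\{0\}$. This set is separably compact by Lemma 1, since a countable subset of $X\times Z$ involves only countably many coordinates. As in the proof of Theorem 3, $\Phi$ satisfies (ii′) at the origin.

Put $\Psi(x,z)=-\sum_iz_i$ if $x=z$, and $\Psi(x,z)=+\infty$ otherwise. Then $\Psi\in\Gamma_0(X\times Z)$, and $\Phi+\Psi$ attains its minimum at the origin. Formula (2) would give $y\in C$ with $-(y,0)\in\partial\Psi(0,0)$. This forces $y_i=1$ for every $i\in I$, which is impossible.

The conjugates of the function in Remark 3 and of the norm in Theorem 5 have affinely homeomorphic sublevel sets, yet only the latter function satisfies (ii). A description of (ii) in spaces without property (P) must therefore take the ambient dual space into account. We do not obtain such a description in general.

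## References

[1] H. Attouch, H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in: Aspects of Mathematics and its Applications, North-Holland, 1986, 125–133.

[2] E. Bishop, R. R. Phelps, *A proof that every Banach space is subreflexive*, Bull. Amer. Math. Soc. **67** (1961), 97–98.

[3] R. I. Boţ, G. Wanka, *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Anal. **64** (2006), 2787–2804.

[4] R. S. Burachik, V. Jeyakumar, *A dual condition for the convex subdifferential sum formula with applications*, J. Convex Anal. **12** (2005), 279–290.

[5] H. H. Corson, *Normality in subsets of product spaces*, Amer. J. Math. **81** (1959), 785–796.

[6] E. Ernst, M. Théra, *On the necessity of the Moreau-Rockafellar-Robinson qualification condition in Banach spaces*, Math. Program. **117** (2009), 149–161. Statements and questions are cited from XLIM research report 2006-02.

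[7] H.-L. Gau, N.-C. Wong, *Some converses of the strong separation theorem*, Proc. Amer. Math. Soc. **124** (1996), 2443–2449.

[8] A. Grothendieck, *Critères de compacité dans les espaces fonctionnels généraux*, Amer. J. Math. **74** (1952), 168–186.

[9] R. C. James, *Weak compactness and separation*, Canad. J. Math. **16** (1964), 204–206.

[10] R. C. James, *Weakly compact sets*, Trans. Amer. Math. Soc. **113** (1964), 129–140.

[11] V. Klee, *A conjecture on weak compactness*, Trans. Amer. Math. Soc. **104** (1962), 398–402.

[12] G. Köthe, *Topological Vector Spaces I*, Springer, 1969.

[13] J. J. Moreau, *Fonctionnelles convexes*, Séminaire sur les équations aux dérivées partielles, Collège de France, 1967.

[14] P. Pérez-Aros, L. Thibault, *Weak compactness of sublevel sets in complete locally convex spaces*, J. Convex Anal. **26** (2019), 739–751.

[15] S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. **1** (1976), 130–143.

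[16] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, 1974.

[17] S. Rossi, *A counterexample for a sup theorem in locally convex spaces*, arXiv:0910.2252 (2009).

[18] G. Wachsmuth, *A convex, finite and lower semicontinuous function with empty subdifferential*, arXiv:2409.18650 (2024).

[19] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, 2002.
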